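# Static Mode Assignment in Long Offloading Pipelines: A Geometric Law at High Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the offloading system of Jeff and Modiano from two servers to a pipeline of $m$ servers, with $n$ equally spaced split points at each boundary. Jobs are assigned to service modes at random, and every server reserves capacity for each mode in use. We ask which of the $n^{m-1}$ modes should be used, and how often. Suppose that $n=2$, that each server has at least six layers of its own, and that the capacities are drawn uniformly from those that the modes can fully utilize. As the load tends to capacity and then $m\to\infty$, the optimal assignment probabilities converge to $\frac12,\frac14,\frac18,\dots$. At all but a vanishing fraction of the boundaries, the $k$th mode is the $k$th binary digit of the load-balancing split. The optimal delay is between $5.81$ and $5.83$ times that of a continuously tunable pipeline. The same policy structure holds in base $n$ when servers have enough layers. Finally, we compare with continuous tuning over the same range of splits. As the number of layers per server grows, the worst delay ratio over all pipeline lengths and loads tends to $(\sqrt n+1)/(\sqrt n-1)$.

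## I. Introduction

A large model is often served by a chain of machines, each running a consecutive block of layers. The split that balances the machines will rarely fall exactly between two layers. To use all of its capacity, the system must therefore mix several splits, or *service modes*.

Jeff and Modiano [1] analyzed such mixing for two servers and two modes, with capacity reserved for each mode. They wrote the delay as that of a continuously tunable system plus an overhead, and found the limit of the optimal assignment at full load. Queue-dependent assignment for two servers is treated in [2]. Cao et al. [3] optimize the partition of a single resource among customer types. For longer chains, Helix [4] optimizes layer placement for throughput, and Sun et al. [5] study response time under memory constraints. To our knowledge, the overhead of [1] has not been studied beyond two modes.

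With two modes, stability alone determines the assignment at full load. A pipeline has exponentially many modes, and a whole polytope of mixtures balances its servers. Some of these mixtures inflate the delay by a factor of order $m$. Our goal is to find out which mixture is best, and what it costs.

We first bound the cost by a factor that depends on neither $m$ nor the load, and show that the bound is sharp as the number of layers per server grows. Our main result then identifies the optimal policy at high load, for long pipelines with random capacities and enough layers per server. The assignment probabilities converge to a geometric law that does not depend on the hardware. The hardware determines only which modes receive these probabilities.

The closest mathematical work is on minimum-entropy coupling. Li [6] couples distributions through binary expansions with weights $2^{-k}$, and bounds the resulting Rényi entropy. Our achievability construction is his, written in base $n$. Our converse starts from a covering argument of the kind used for subsums of series since Kakeya [7], together with majorization [8].

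These tools control costs that depend only on the probabilities. Delay also depends on the modes, and some modes are cheaper than typical ones by a constant factor. A policy might therefore gain by distorting the geometric law in order to use cheap modes. We rule this out with a quantitative majorization inequality and a matching bound on the freedom that a distortion provides.

Section II gives the model, and Section III the optimal resource allocation. Section IV bounds the cost of discrete modes. Section V determines the optimal assignment, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

Jobs arrive as a Poisson process of rate $\lambda$ and visit servers $1,\dots,m$ in order. Work is measured in layers, and server $j$ has capacity $\mu_j$ layers per unit time. Server $j$ always runs $w_j>0$ *private* layers. Between servers $j$ and $j+1$ lie $n-1$ *shared* layers, so the job can be cut there at any of $n\ge2$ points. A job has $L=\sum_jw_j+(m-1)(n-1)$ layers.

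Let $D=\{0,\frac1{n-1},\dots,1\}$. A *mode* is a vector $d\in D^{m-1}$, where $d_j$ is the fraction of the $j$th shared block that server $j$ runs. The work at server $j$ is
$$z_j(d)=w_j+(n-1)(1+d_j-d_{j-1}),\qquad d_0=1,\quad d_m=0.$$
We use the same formula for fractional splits $y\in[0,1]^{m-1}$. Put
$$w=\min_jw_j,\qquad r=1+\frac{2(n-1)}{w}.$$
Then $w_j\le z_j(y)\le rw_j$ and $\sum_jz_j(y)=L$.

All policies in this paper are static. A *policy* $p$ assigns each job independently to mode $d$ with probability $p_d$. Its *mean split* is $y=\sum_dp_dd$. Server $j$ reserves a fraction $\alpha_{jd}$ of its capacity for a separate queue of mode-$d$ jobs. Service times are independent and exponential with rate $\alpha_{jd}\mu_j/z_j(d)$.

For $m=n=2$ this is the dual-mode system of [1], with $f_1=w_1/L$ and $f_2=(w_1+1)/L$. We assume throughout the following extension of [1, Definition 1].

**Definition 1.** A pipeline is *throughput efficient* if there is a *balancing split* $\theta\in(0,1)^{m-1}$ such that
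$$\mu_j=\lambda_{\max}z_j(\theta)\ \text{ for all }j,\qquad \lambda_{\max}=\frac1L\sum_j\mu_j.$$
The *load* is $\rho=\lambda/\lambda_{\max}\in(0,1)$.

**Definition 2.** In a sequence of *random pipelines*, $n$ is fixed, and an arbitrary deterministic layout $(w_1,\dots,w_m)$ is given for each $m$. The balancing split is $(\theta_1,\dots,\theta_{m-1})$, where $\theta_1,\theta_2,\dots$ are independent and uniform on $(0,1)$.

Thus the capacity vector is uniform among the throughput-efficient vectors with the given layout and total capacity.

We list the modes of a policy as $d^1,d^2,\dots$, with probabilities $p_1\ge p_2\ge\cdots$. The list is padded with arbitrary modes of probability zero. Define
$$t_k=\sum_{i>k}p_i,\qquad S(p)=\sum_k\sqrt{p_k}.$$

## III. Optimal Resource Allocation

### A. Tunable-Mode Benchmark

If all jobs could be cut at a fractional split $y$, the delay would be
$$T_{\rm TM}(y)=\sum_j\frac{z_j(y)}{\mu_j-\lambda z_j(y)}.$$
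Let $T^*_{\rm TM}$ be its minimum over stable $y\in[0,1]^{m-1}$. This benchmark keeps each cut within its shared block. Since $\theta$ is interior, the restriction has no effect at sufficiently high load.

### B. Delay under Optimal Partitioning

The following is Kleinrock's square-root rule [9], applied as in [1, Theorem 3].

**Proposition 1.** *A policy $p$ with mean split $y$ can be stabilized if and only if $\lambda z_j(y)<\mu_j$ for all $j$. Its delay under the best partition is*
$$T(p)=\sum_j\frac{Q_j(p)^2}{\mu_j-\lambda z_j(y)},\qquad Q_j(p)=\sum_k\sqrt{p_kz_j(d^k)}. \tag{1}$$
*Moreover,*
$$1+\frac{S(p)^2-1}{r}\ \le\ \frac{T(p)}{T_{\rm TM}(y)}\ \le\ 1+r\,\big(S(p)^2-1\big). \tag{2}$$

*Proof.* Each mode in use forms a Jackson tandem. Server $j$ contributes $\sum_dp_dz_j(d)/s_d$ to the delay, where $s_d=\alpha_{jd}\mu_j-\lambda p_dz_j(d)$. The $s_d$ must be positive and sum to $\mu_j-\lambda z_j(y)$. The Cauchy–Schwarz inequality gives (1), with equality when $s_d\propto\sqrt{p_dz_j(d)}$.

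For (2), expand
$$Q_j^2=z_j(y)+\sum_{k\ne l}\sqrt{p_kp_l}\,\sqrt{z_j(d^k)z_j(d^l)}.$$
The last square root is within a factor $r$ of $z_j(y)$, and $\sum_{k\ne l}\sqrt{p_kp_l}=S(p)^2-1$. ∎

Write $T^*=\min_pT(p)$. The minimum exists because $T$ is continuous on the stable policies and diverges as any server approaches saturation.

## IV. The Cost of Discrete Modes

Define
$$\pi_k=\frac{n-1}{n^k},\qquad R_n=\Big(\sum_{k\ge1}\sqrt{\pi_k}\Big)^2=\frac{\sqrt n+1}{\sqrt n-1}.$$

**Theorem 1 (Cost of Discrete Modes).**

*(a) For every throughput-efficient pipeline and every load,*
$$T^*/T^*_{\rm TM}\le1+r(R_n-1).$$

*(b) Consider random pipelines at loads satisfying $(1/\rho-1)L/m\to0$. Almost surely, as $m\to\infty$,*
$$T^*/T^*_{\rm TM}\ge1+(R_n-1)/r-o(1).$$

*Hence the supremum of $T^*/T^*_{\rm TM}$, over all loads and all throughput-efficient pipelines with at least $w$ private layers per server, tends to $R_n$ as $w\to\infty$.*

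*Proof.* For (a), apply Lemma 1 below to the minimizer of $T_{\rm TM}$ and use (2). For (b), combine Lemma 3 with (2). The last statement follows because $r\to1$ as $w\to\infty$. ∎

The condition in (b) says that the spare capacity per server, measured in layers per job, tends to zero.

**Lemma 1 (Achievability).** *Every $y\in[0,1]^{m-1}$ is the mean split of a policy with $S(p)^2\le R_n$.*

*Proof.* Write $y_j=\sum_ka_{jk}n^{-k}$ with $a_{jk}\in\{0,\dots,n-1\}$. Define the *$k$th digit mode* $b^k(y)$ by $b^k_j(y)=a_{jk}/(n-1)$. Then $y=\sum_k\pi_kb^k(y)$. Assign probability $\pi_k$ to $b^k(y)$. Merging repeated modes can only decrease $S$. ∎

The converse needs only the nonnegativity of the left side of the next inequality. Section V uses its full strength.

**Lemma 2 (Quantitative Majorization).** *Let $p_1\ge p_2\ge\cdots$ be a probability sequence with $S(p)<\infty$ and $t_k\ge n^{-k}$ for all $k$. Put $\varphi_k=\min\{1,(n-1)(n^kt_k-1)\}$. Then*
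$$S(p)-\sqrt{R_n}\ \ge\ \frac1{72(n-1)^2}\sum_k\varphi_k\sqrt{p_k}.$$

*Proof.* See Appendix A. ∎

We also use two elementary facts.

*Compactness.* Since $p_k\le1/k$, we have $t_k\le S(p)/\sqrt k$. Any sequence of policies with bounded $S$ therefore has a subsequence whose sorted probabilities converge in $\ell^1$.

*Covering.* For every $j$ and $k$,
$$y_j\in I(d^1_j,\dots,d^k_j),\qquad I(a_1,\dots,a_k):=\sum_{i\le k}p_ia_i+[0,t_k]. \tag{3}$$
Thus the same $n^k$ intervals of length $t_k$ cover every coordinate of $y$.

**Lemma 3 (Converse).** *In the setting of Theorem 1(b), almost surely every sequence of stable policies satisfies $\liminf_mS(p)^2\ge R_n$.*

*Proof.* Let $e_j=y_j-\theta_j$, with $e_0=e_m=0$. Stability gives
$$(n-1)(e_j-e_{j-1})=z_j(y)-z_j(\theta)<(1/\rho-1)z_j(\theta).$$
The increments of $e$ sum to zero, so
$$\sum_j|e_j-e_{j-1}|\le2(1/\rho-1)L=o(m).$$

Fix $N$ and divide the indices into consecutive blocks of length $N$. Call a block *dense* if its $\theta_j$ meet all $N$ intervals $[i/N,(i+1)/N]$. Almost surely, a positive limiting fraction of the blocks is dense. For large $m$, there is therefore a dense block on which $e$ varies by at most $1/N$.

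Take $j_0$ in that block. Every point of $e_{j_0}+[0,1]$ is within $2/N$ of some $y_j$. By (3), $n^k(t_k+4/N)\ge1$. Since $N$ is arbitrary, $\liminf_mt_k\ge n^{-k}$ for every $k$.

Along any subsequence with bounded $S$, pass to an $\ell^1$ limit. Lemma 2 applies to the limit, and Fatou's lemma completes the proof. ∎

### A. System Design Considerations

Below capacity, only the leading digits are needed.

**Proposition 2.** *Let $y^*$ minimize $T_{\rm TM}$, let $u=\max_j\lambda z_j(y^*)/\mu_j$, and let $0<\delta\le1$. Some policy with at most*
$$K=\left\lceil\log_n\Big(1+\frac{2(n-1)}{\delta w(1-u)}\Big)\right\rceil$$
*modes has delay at most $(1+\delta)\big(1+r(R_n-1)\big)T^*_{\rm TM}$.*

*Proof.* Put $N=n^K$ and round each $y_j^*$ to the nearest $y_j=l_j/(N-1)$ with $l_j$ an integer. Form $K$ modes from the base-$n$ digits of the $l_j$, and give the $k$th probability $\pi_kN/(N-1)$. The mean split is $y$, and
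$$S^2\le R_n\frac{\sqrt N-1}{\sqrt N+1}\le R_n.$$

We have $z_j(y)\le(1+\xi)z_j(y^*)$, where $\xi=\frac{n-1}{w(N-1)}\le\delta(1-u)/2$. Each term of $T_{\rm TM}$ therefore grows by a factor of at most $1+\xi/(1-(1+\xi)u)\le1+\delta$. Now apply (2). ∎

For comparison, we also find the constant for the two-server system of [1].

**Proposition 3.** *Let $m=2$ and $C_n=1+2\sqrt{n-1}/n$. Then $T^*/T^*_{\rm TM}\le1+r(C_n-1)$ at every load. If $\theta=1/n$, then*
$$\liminf_{\rho\to1}T^*/T^*_{\rm TM}\ge1+(C_n-1)/r.$$

*Proof.* A point of $[i/n,(i+1)/n]$ is a mixture of the mode $i/(n-1)$ with one of the modes $0$ and $1$, the latter having weight at most $1/n$. This mixture has $S^2\le C_n$.

For the lower bound, any limit of stable policies as $\rho\to1$ has mean $1/n$. A mode of probability above $1-1/n$ would make the mean too small if it were $0$, and too large otherwise. Hence $p_1\le1-1/n$. If $p_1\ge\frac12$, then $S\ge\sqrt{p_1}+\sqrt{1-p_1}\ge\sqrt{C_n}$. Otherwise $S\ge p_1^{-1/2}>\sqrt2\ge\sqrt{C_n}$. Both claims now follow from (2). ∎

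The table lists the worst delay ratios in the limit $w\to\infty$. A few more shared layers remove most of the difference between two servers and arbitrarily many.

| Split points per boundary, $n$ | 2 | 4 | 9 | 16 |
|---|---|---|---|---|
| Two servers, $C_n$ | 2 | 1.87 | 1.63 | 1.48 |
| Any number of servers, $R_n$ | 5.83 | 3 | 2 | 1.67 |

*Remark (Choice of mixture).* A natural way to realize a mean split for $n=2$ is to draw one uniform variable $U$ per job and set $d_j=\mathbf 1\{U<y_j\}$. For $y_j=j/m$, this uses $m$ equally likely modes. By (2), it multiplies the delay by at least $1+(m-1)/r$.

## V. Optimal Assignment Strategy

### A. High Load Regime

Define
$$G(y)=\sum_j\sqrt{z_j(y)},\qquad H=\min\Big\{\sum_k\sqrt{p_k}\,G(d^k):\ \sum_kp_kd^k=\theta\Big\}.$$
A *limiting optimal policy* is a limit point of delay-optimal policies as $\lambda\uparrow\lambda_{\max}$ in a fixed pipeline.

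**Lemma 4.** *Let $\varepsilon=L(\lambda_{\max}-\lambda)$. As $\varepsilon\downarrow0$, we have $\varepsilon T^*\to H^2$ and $\varepsilon T^*_{\rm TM}\to G(\theta)^2$. Every limiting optimal policy attains $H$.*

*Proof.* The denominators in (1) sum to $\varepsilon$. By the Cauchy–Schwarz inequality,
$$\varepsilon T(p)\ge\Big(\sum_jQ_j(p)\Big)^2=\Big(\sum_k\sqrt{p_k}\,G(d^k)\Big)^2.$$
Each denominator lies in $(0,\varepsilon)$, so the mean splits of stable policies tend to $\theta$. Hence $\liminf\varepsilon T^*\ge H^2$.

Conversely, let $p$ attain $H$. Define $y^\lambda$ by $\mu_j-\lambda z_j(y^\lambda)=\varepsilon Q_j(p)/H$ for all $j$. These equations are consistent because $\sum_jQ_j(p)=H$. Since $y^\lambda\to\theta$ and $\theta$ is interior, mixing $p$ with a vanishing amount of another policy gives policies $p^\lambda\to p$ with mean $y^\lambda$. By (1), $\varepsilon T(p^\lambda)\to H^2$.

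The two bounds also show that limiting optimal policies attain $H$. The tunable case is the same argument with $\sqrt{z_j}$ in place of $Q_j$. ∎

Let $\bar G$ be the average of $G(d)$ over all modes $d\in D^{m-1}$.

**Theorem 2 (Geometric Law).** *Consider random pipelines in which either $n=2$ and $w\ge6$, or $n\ge3$ and $w\ge36(n-1)^3$. Almost surely, every sequence of limiting optimal policies has the following properties as $m\to\infty$.*

*(a) The assignment probabilities become geometric:*
$$\sum_k\Big|p_k-\frac{n-1}{n^k}\Big|\to0.$$

*(b) For each fixed $k$, the $k$th most frequent mode agrees with the digit mode $b^k(\theta)$ at all but $o(m)$ boundaries.*

*(c) The delay satisfies*
$$\lim_{\lambda\uparrow\lambda_{\max}}\frac{T^*}{T^*_{\rm TM}}=R_n\Big(\frac{\bar G}{\mathbb E\,G(\theta)}\Big)^2+o(1).$$
*For $n=2$, this ratio lies in $[5.81,\,5.83]$ for all sufficiently large $m$.*

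*Proof.* We show that the $k$th mode can undercut $\bar G$ only by a relative amount proportional to $\varphi_k$. By Lemma 2, this saving is smaller than the accompanying increase in $S$. The complete proof is in Appendix B. ∎

### B. Interpretation

In the dual-mode system, the limiting probabilities are $\theta_1$ and $1-\theta_1$ [1, Theorem 7]. The modes are fixed, and the probabilities adapt to the capacities. In a long pipeline these roles are exchanged, because one set of probabilities must balance all boundaries at once.

For $n=2$, half of the jobs use essentially the nearest rounding of the balancing split. A quarter use a mode that corrects the resulting error, an eighth correct the remaining error, and so on.

Theorem 2 does not require $w\to\infty$. If $n=2$ and all $w_j=6$, for instance, the mode $(0,1,0,1,\dots)$ has $G(d)/\bar G$ bounded away from one from below. The limiting probabilities are nevertheless exactly $2^{-k}$.

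## VI. Conclusion

We studied static mode assignment in throughput-efficient pipelines with capacity reserved per mode. The delay ratio to continuous tuning within the shared blocks is bounded independently of the number of servers and the load. Its worst value tends to $(\sqrt n+1)/(\sqrt n-1)$ as the private blocks grow. In long random pipelines with enough private layers, the optimal high-load policy is asymptotically the base-$n$ expansion of the balancing split.

Theorem 2 takes the load to capacity before the length to infinity, and its thresholds on $w$ are sufficient conditions only. We do not know whether the geometric law holds for every $w\ge1$, or when the two limits are exchanged.

## Appendix A: Proof of Lemma 2

All $p_k$ are positive, because all tails are. Put $\delta_k=t_k-n^{-k}\ge0$. Then $\delta_0=0$ and $p_k-\pi_k=\delta_{k-1}-\delta_k$. Define the nonnegative quantities
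$$A_k=\frac{\delta_k}2\Big(\frac1{\sqrt{p_{k+1}}}-\frac1{\sqrt{p_k}}\Big),\qquad B_k=\frac{(\sqrt{p_k}-\sqrt{\pi_k})^2}{2\sqrt{p_k}}.$$
We have the identity
$$\sqrt{p_k}-\sqrt{\pi_k}=\frac{\delta_{k-1}-\delta_k}{2\sqrt{p_k}}+B_k.$$
Sum it by parts. The boundary term vanishes, since $0\le\delta_N/\sqrt{p_N}\le\sum_{i>N}\sqrt{p_i}\to0$. Therefore
$$S(p)-\sqrt{R_n}=\sum_k(A_k+B_k)\ge\sum_k\Big(A_k+\frac{B_k+B_{k+1}}2\Big). \tag{4}$$

Fix $k$. Put $\nu=n^{-1/2}$, $P=\sqrt{p_k/\pi_k}$ and $V=\sqrt{p_{k+1}/\pi_k}\le P$. Both $\delta_k/\pi_k$ and $1$ are at least $\varphi_k/(n-1)^2$. The $k$th term on the right of (4) is thus at least
$$\frac{\varphi_k\sqrt{\pi_k}}{4(n-1)^2}\,\Psi,\qquad \Psi=\frac2V-\frac2P+\frac{(P-1)^2}P+\frac{(V-\nu)^2}V.$$
It suffices to show that $\Psi\ge P/18$. With $\kappa^2=2+\nu^2$,
$$\Psi-\frac P{18}=\frac{17}{18}P-\frac1P+V+\frac{\kappa^2}V-2(1+\nu). \tag{5}$$

Suppose that $P\le\kappa$. Then $V+\kappa^2/V\ge P+\kappa^2/P$, so (5) is at least
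$$\frac{35}{18}P+\frac{1+\nu^2}P-2(1+\nu)\ \ge\ 2\sqrt{\tfrac{35}{18}(1+\nu^2)}-2(1+\nu).$$
This is nonnegative because $2\nu/(1+\nu^2)\le2\sqrt2/3<17/18$.

If $P>\kappa$, then (5) is at least its value at $P=V=\kappa$, which the first case covers. ∎

## Appendix B: Proof of Theorem 2

### Step 1: Sensitivity of the Mode Cost

Let $c_j$ be the largest change in $G$ between two modes that differ only in coordinate $j$. We claim that
$$\Big(1-\frac1n\Big)\sum_jc_j\le\beta\,\bar G\quad\text{for a constant }\beta=\beta(n)<\frac1{72(n-1)^2}. \tag{6}$$

On $[0,1]^{m-1}$,
$$|\partial_jG|=\frac{n-1}2\Big|z_j^{-1/2}-z_{j+1}^{-1/2}\Big|\le\frac{n-1}{2\sqrt w}. \tag{7}$$
Also $\bar G\ge m\sqrt w$. Hence $\sum_jc_j/\bar G\le(n-1)/(2w)$, which gives (6) when $w\ge36(n-1)^3$.

Now let $n=2$ and $w\ge6$. Define
$$\psi(v)=\sqrt v+\sqrt{v+1},\qquad g(v)=\frac{\psi(v)+\psi(v+1)}4.$$
An interior server contributes $g(w_j)$ to $\bar G$. An end server contributes at least $g(w_j)/2$.

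Flipping $d_j$ changes $G$ by $\pm\big(1/\psi(v)-1/\psi(v')\big)$, where $v\in\{w_j,w_j+1\}$ and $v'\in\{w_{j+1},w_{j+1}+1\}$. Let $a\le a'$ be the numbers $w_j,w_{j+1}$ in order. Write $x=\psi(a)$ and $\tau x=\psi(a'+1)$. Then $c_j\le(\tau-1)/(\tau x)$.

Concavity gives $\psi(a+1)+\psi(a')\ge\psi(a)+\psi(a'+1)$, so $g(a)+g(a')\ge x(1+\tau)/2$. Consequently,
$$\frac{c_j}{\frac12\big(g(w_j)+g(w_{j+1})\big)}\le\frac4{x^2}\cdot\frac{\tau-1}{\tau(\tau+1)}\le\frac{4(3-2\sqrt2)}{13+2\sqrt{42}}<\frac1{37}.$$
Summing over $j$ proves (6) with $\beta=1/74$.

### Step 2: Modes with Forced Digits

Let $F_0,\dots,F_{n-1}\subseteq[0,1]$ be disjoint finite unions of intervals with rational endpoints, each of measure $(1-u)/n$. Say that a mode $d$ *obeys* $F$ if $d_j=i/(n-1)$ whenever $\theta_j\in F_i$.

Given $\theta$, let $\tilde d$ obey $F$ and have its other coordinates independent and uniform on $D$. Set
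$$\Phi(\theta)=\mathbb E\big[G(\tilde d)\mid\theta\big],\qquad U(\theta)=\sum_jc_j\mathbf 1\Big\{\theta_j\notin\bigcup_iF_i\Big\}.$$
Unconditionally, $\tilde d$ is uniform on $D^{m-1}$. Thus $\mathbb E\Phi=\bar G$ and $\mathbb EU=u\sum_jc_j$.

We use McDiarmid's inequality [10]. If a function of at most $m$ independent variables changes by at most $c$ when one variable changes, then it deviates from its mean by $s$ or more with probability at most $2\exp(-2s^2/(mc^2))$. By (7), this applies to $\Phi$, $U$ and $G(\theta)$ with $c=n$.

There are countably many choices of $F$. By the Borel–Cantelli lemma, almost surely and for every $F$, all three functions are within $o(m)$ of their means. We work on this event, and also assume that $(\theta_j)$ is equidistributed, which holds almost surely. Recall that $\bar G\ge m$.

If $d$ obeys $F$, it can differ from $\tilde d$ only at unforced coordinates, and it does so at each with probability $1-1/n$. By (6), uniformly over such modes,
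$$G(d)\ge\Phi-\Big(1-\frac1n\Big)U\ge\big(1-\beta u-o(1)\big)\bar G. \tag{8}$$

### Step 3: Upper Bound

Take $F_i$ to be the set of numbers whose $k$th base-$n$ digit is $i$. Then $\Phi(\theta)=G(b^k(\theta))$, so $G(b^k(\theta))/\bar G\to1$ for each $k$. Since $r\le4/3$, every mode satisfies $\frac12\le G(d)/\bar G\le2$. The policy of Lemma 1 and dominated convergence give
$$\limsup_m\frac H{\bar G}\le\lim_m\sum_k\sqrt{\pi_k}\,\frac{G(b^k(\theta))}{\bar G}=\sqrt{R_n}. \tag{9}$$

### Step 4: Identification of the Probabilities

For each $m$, take a limiting optimal policy. It has mean split $\theta$ and attains $H$, by Lemma 4. By (9), the values of $S$ are bounded. From any subsequence, extract a further one along which the sorted probabilities converge in $\ell^1$. In this step, $p_k$, $t_k$ and $\varphi_k$ refer to the limit, which has finite $S$ by Fatou's lemma.

Fix $k$. The $n^k$ intervals in (3) converge to closed intervals of length $t_k$. Their union contains every $\theta_j$, and therefore all of $[0,1]$. Thus $t_k\ge n^{-k}$.

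Let $J_i$ be the union of the $n^{k-1}$ limit intervals $I(a_1,\dots,a_k)$ with $a_k=i/(n-1)$. Define
$$O_i=[0,1]\setminus\bigcup_{l\ne i}J_l.$$
These sets are relatively open. They are disjoint because the $J_i$ cover $[0,1]$. Each has measure at least
$$\max\{0,\,1-(n-1)n^{k-1}t_k\}=\frac{1-\varphi_k}n.$$

Given $\eta>0$, choose compact sets $F_i\subseteq O_i$ as in Step 2, with $u\le\varphi_k+\eta$. They may be empty. Each $F_i$ is at positive distance from every $J_l$ with $l\ne i$. By (3), the mode $d^k$ therefore obeys $F$ for all large $m$ in the subsequence. Applying (8) and letting $\eta\downarrow0$ gives
$$\liminf_mG(d^k)/\bar G\ge1-\beta\varphi_k.$$

Fatou's lemma and Lemma 2 now yield
$$\liminf_m\frac H{\bar G}\ \ge\ \sum_k\sqrt{p_k}\,(1-\beta\varphi_k)\ \ge\ \sqrt{R_n}+\Big(\frac1{72(n-1)^2}-\beta\Big)\sum_k\varphi_k\sqrt{p_k}.$$
The coefficient in parentheses is positive by (6), and every $p_k$ is positive. Comparison with (9) forces $\varphi_k=0$ for all $k$. Hence $t_k=n^{-k}$ and $p=\pi$.

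The original subsequence was arbitrary. This proves (a), and also $H/\bar G\to\sqrt{R_n}$.

### Step 5: The Modes and the Delay

By (a), each interval $I(a_1,\dots,a_k)$ converges to the closed interval of numbers whose first $k$ digits are $(n-1)a_1,\dots,(n-1)a_k$. Fix $\eta>0$. For large $m$, (3) implies that $d_j^k=b_j^k(\theta)$ unless $\theta_j$ is within $\eta$ of a multiple of $n^{-k}$. By equidistribution, the exceptional indices form a fraction of at most $2\eta n^k+o(1)$. This proves (b).

By Lemma 4, the limiting delay ratio is $(H/G(\theta))^2$. We have shown that $H/\bar G\to\sqrt{R_n}$ and $G(\theta)/\mathbb EG(\theta)\to1$. This gives the formula in (c).

Finally, let $n=2$. Independent unbiased rounding of $\theta$ produces a uniform mode. Since $G$ is concave, Jensen's inequality gives
$$\bar G\le\mathbb EG(\theta)\le G(\tfrac12,\dots,\tfrac12).$$
Compare the outer expressions server by server. For $w\ge6$, the ratio is at least $\frac14\big(2+\sqrt{6/7}+\sqrt{8/7}\big)$ at an interior server, and at least $\frac12\big(\sqrt{12/13}+\sqrt{14/13}\big)$ at an end server. Both numbers exceed $0.9987$. Since $R_2=3+2\sqrt2<5.829$ and $0.9987^2R_2>5.813$, the stated range follows. ∎
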